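# An Abel–Ruffini Theorem for Regularization Paths of Convex Learning Machines with Separable Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact regularization path algorithms need a formula for the solution between two breakpoints. The formula is linear for the LASSO and rational for the quadratic loss support vector machine (SVM). We determine how far this approach extends for linear models with a convex loss and a coordinatewise separable convex penalty, both piecewise analytic and mildly normalized. A closed form of order $k$ is an expression built by arithmetic and by successively solving linear differential equations of order at most $k$. Order two already includes radicals, elementary functions, integrals, and Bessel and Gauss hypergeometric functions. We prove that the paths of all data sets have closed forms of bounded order if and only if the loss and the penalty are both piecewise quadratic. For every other pair and every $d\ge8$, some data set with at most $3d$ features has a path segment that requires order at least $2^{d-2}$ and is not rational in any parametrization. For the logistic, exponential and probit losses with ridge, LASSO or elastic net penalty, the same holds for almost every data set with at least $3d$ points, on every segment with $d\ge 8$ active features.**

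***Index Terms*—regularization path, parametric programming, support vector machines, differential Galois theory**

## I. Introduction

Let $\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ be a training set with $\boldsymbol x_i\in\mathbb R^D$ and $y_i\in\{1,-1\}$, and let $\boldsymbol Z$ be the matrix with rows $\boldsymbol z_i=y_i\boldsymbol x_i$. We consider classifiers trained by

$$\min_{\boldsymbol w}\ \sum_{i=1}^n\ell(\boldsymbol z_i^\top\boldsymbol w)+\lambda\sum_{m=1}^Dj(w_m),\tag{1}$$

where $\ell$ is the loss and $j$ is the penalty. The regularization path is the minimizer as a function of $\lambda>0$.

Exact path algorithms were first built on piecewise linearity, as for the LASSO [5] and the hinge loss SVM [8]. Rosset and Zhu [16] gave a general sufficient condition for it. Karasuyama and Takeuchi [9] showed that linearity can be dispensed with: the path of the quadratic loss SVM consists of rational functions, and these are enough to locate the breakpoints and to monitor the validation error. They proposed extending path following to further learning machines.

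For logistic regression and similar models, the path is instead traced numerically [14], [15]. Since passing from linear to rational functions enlarged the class of solvable machines, one may hope to enlarge it again with radicals, integrals or special functions. We show that this is impossible. For convex, piecewise analytic $\ell$ and $j$ satisfying Assumption 1 below, there are only two possibilities.

- Both functions are piecewise quadratic, and the path is piecewise rational.
- Some segments can be expressed only by solving a polynomial or linear differential equation whose degree or order is exponential in the number of features, if they can be expressed in this way at all.

For the usual smooth losses with elastic net penalties, the second behavior occurs on almost every sufficiently large data set.

Earlier negative results on paths count breakpoints [6], [13], and [7] describes the piecewise smooth structure of paths. Our question concerns a single segment. Galois theory was applied to individual optimization problems by Bajaj [2]. Monodromy as an obstruction to formulas is classical [10], and solvability by linear equations of low order was studied by Singer [18]. We are not aware of a published classification of the machines whose paths are rational or have more general closed forms.

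The proof starts from the formula of [9], whose poles lie at nonpositive values of $\lambda$ where the Hessian is singular. If the kernel of the Hessian is large and a cubic term is present, such a singularity splits into branch points that generate a large symmetric group. For an arbitrary loss, analytic continuation need not reach any singular Hessian. We reach one through an isomorphism of differential fields instead.

Section II states the results. Section III constructs the obstruction and proves the classification. Section IV treats smooth losses on generic data, and Section V concludes. Four lemmas are proved in the Appendix.

## II. Learning Machines with Closed-Form Paths

**Assumption 1** The functions $\ell,j:\mathbb R\to[0,\infty)$ are convex, and real analytic outside a finite set. Moreover, $\ell'(0+)<0$, and $j$ vanishes exactly at $0$.

We include $0$ in the finite set and call the remaining open intervals *pieces*. A piece is *curved* if the second derivative is not identically zero on it. A function is *piecewise quadratic* if it is a polynomial of degree at most two on each piece. A *segment* is the restriction of the path to an open interval on which the minimizer is unique and real analytic.

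For a differential field $K$, let $K\langle\boldsymbol w\rangle$ be the field generated by $\boldsymbol w$ and its derivatives.

**Definition 2** A vector $\boldsymbol w$ of analytic germs has a *closed form of order $k$* if $\mathbb C(\lambda)\langle\boldsymbol w\rangle$ embeds over $\mathbb C(\lambda)$ in the last member of a tower of differential fields

$$\mathbb C(\lambda)=K_0\subset\cdots\subset K_m,\qquad K_{i+1}=K_i\langle e_i\rangle,$$

where $e_i$ solves a nonzero homogeneous linear differential equation of order at most $k$ over $K_i$.

The length of the tower and the complex constants in it are unrestricted. Exponentials and arbitrary powers of earlier elements are steps of order one. Their integrals, logarithms, and Bessel and Gauss hypergeometric functions are steps of order two. A root $e$ of a polynomial of degree $k$ is a step of order $k$, because $e,e',\dots,e^{(k)}$ are linearly dependent over $K_i$.

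For $d\ge5$, we call $\boldsymbol w$ *$d$-hard* if

1. it does not lie on a rational algebraic curve, so no change of parameter makes it rational;
2. it has no closed form of order two; and
3. when $d\ge8$, it has no closed form of order less than $2^{d-2}$.

If a linear image of $\boldsymbol w$ is $d$-hard, so is $\boldsymbol w$. Replacing $\lambda$ by $1/\lambda$ does not affect these notions.

**Theorem 3** *Under Assumption 1, the following are equivalent.*

*(a) Both $\ell$ and $j$ are piecewise quadratic.*

*(b) For every data set, the minimizer can be chosen piecewise rational in $\lambda$, with finitely many pieces.*

*(c) Every segment of every data set lies on a rational curve.*

*(d) For some $k$, every segment of every data set has a closed form of order $k$.*

*If (a) fails, then for every $d\ge5$ some data set with at most $3d$ features has a $d$-hard segment.*

**Theorem 4** *Let $\ell\ge0$ be real analytic on $\mathbb R$ and not a quadratic polynomial, with $\ell''>0$ and $\ell'(0)<0$. Let $j(w)=\nu_1|w|+\nu_2w^2/2$, where $\nu_1,\nu_2\ge0$ are not both zero. Let $d\ge5$ and $n\ge3d$. For Lebesgue almost every $\boldsymbol Z\in\mathbb R^{n\times D}$, every segment with exactly $d$ coordinates not identically zero is $d$-hard.*

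Theorem 3 rules out, for example, the cubed hinge loss, the distance weighted discrimination loss, and the bridge penalties $|w|^q$ with $q>1$, $q\ne2$. Theorem 4 applies to the logistic, exponential and probit losses.

*Remark 1:* The hard examples of Theorem 3 also exist with an unpenalized intercept. Adding $(-\boldsymbol x_i,-y_i)$ for each point makes the objective even in the intercept, so zero is an optimal intercept. They also exist for a regression loss $r(y-\boldsymbol x^\top\boldsymbol w)$: give all points a common response $y$ for which $\ell(u)=r(y-u)$ satisfies Assumption 1.

## III. The Obstruction

### A. Conjugate Germs

Two vectors of germs, possibly at different points, are *conjugate* if they satisfy the same polynomial differential equations with coefficients in $\mathbb Q[\lambda]$.

**Lemma 5** *A conjugate of a $d$-hard vector is $d$-hard.*

The next lemma is a variant of Seidenberg's embedding theorem [17] in which one value is prescribed.

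**Lemma 6** *Let $\boldsymbol f$ be a finite vector of holomorphic germs in $s$, and let $L=\mathbb C(s)\langle\boldsymbol f\rangle$. Let $\rho\in L$ be nonconstant and let $\Delta\subset L\setminus\{0\}$ be finite. For all but finitely many $\rho_*\in\mathbb C$, there is a differential embedding $\sigma$ of $L$, over $\mathbb C(s)$, into the meromorphic functions near some point $s_*$, with the following properties. The images of $\boldsymbol f$, $\rho$ and $\Delta$ are holomorphic at $s_*$, those of $\Delta$ are nonzero there, and $(\sigma\rho)(s_*)=\rho_*$.*

### B. Monodromy

Let $\boldsymbol\Pi=\boldsymbol I-\mathbf1\mathbf1^\top/d$. Scalar functions, including squares, act on vectors componentwise. Put

$$N=\begin{cases}2^{d-1},&d\text{ odd},\\ 2^{d-1}-\frac12\binom d{d/2},&d\text{ even}.\end{cases}$$

**Lemma 7** *Let $d\ge5$. Let $Y$ be an unramified $N$-sheeted covering of a plane domain $\Omega$, with positive genus and monodromy group $S_N$. If $\boldsymbol v:Y\to\mathbb C^d$ is holomorphic and injective, then every germ that continues analytically to a branch of $\boldsymbol v$ is $d$-hard.*

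**Lemma 8** *Let $d\ge5$, let $\boldsymbol b\in\mathbb C^d$ lie outside a certain proper algebraic subset, and let $\mu_0>0$ be sufficiently large. There is a bounded domain $\Omega\ni\mu_0$ such that the solutions of*

$$\mu\boldsymbol t+\boldsymbol\Pi(\boldsymbol t^2+\boldsymbol b)=\mathbf0,\qquad\mathbf1^\top\boldsymbol t=0,\tag{2}$$

*with $\mu\in\overline\Omega$ form a compact set and have nonsingular Jacobian in $\boldsymbol t$. Over $\Omega$ they form a covering $Y$ as in Lemma 7.*

### C. Coupled Cells

We obtain (2) by coupling $d$ copies of a scalar equation $G(v,\tau,\beta)+\psi(v)=0$. Here $\tau$ will be $\lambda$ or $1/\lambda$, and $\beta$ perturbs the data.

Let $\boldsymbol f$ be a finite vector of real analytic germs at $s_0$, one of which is $\psi$. Let $G$ be affine in $\tau$ and a real polynomial in $\tau$, $\beta$ and the values $f_i(v)$ and $f_i((1+\beta)v)$. Write $G(v,\tau,0)=\varphi(v)+\tau p(v)$. At $\beta=0$, the equation has the solution $v=s$ when $\tau$ equals

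$$R(s)=-(\varphi+\psi)/p.$$

Define the following elements of $L=\mathbb C(s)\langle\boldsymbol f\rangle$:

$$g_1=\varphi'+Rp',\qquad g_2=\varphi''+Rp'',\qquad\gamma=\partial_\beta G(s,R,0),\qquad\rho=g_1/\psi'.$$

Note that $R'=-(g_1+\psi')/p$. We call $(G,\psi)$ a *cell* if

- (C1) $p\ne0$, $\psi'>0$ and $g_1\ge0$ at $s_0$;
- (C2) $\gamma\not\equiv0$, and $g_2,\psi''$ are not both identically zero;
- (C3) $\rho$ is nonconstant.

For real $c\ne0$, put $\boldsymbol T=\boldsymbol I-\boldsymbol\Pi+c\boldsymbol\Pi$ and consider the $d$ equations

$$G(v_i,\tau,\beta_i)+[\boldsymbol T\psi(\boldsymbol T\boldsymbol v)]_i=0,\qquad i=1,\dots,d.\tag{3}$$

For Theorem 4 we need more parameters than $\boldsymbol\beta$. A *family* is a system $\boldsymbol F(\boldsymbol v,\tau;\boldsymbol\theta)=\mathbf0$, affine in $\tau$, that reduces to (3) on a linear subspace of the parameters $\boldsymbol\theta$. It must be a real polynomial in $\tau$, $\boldsymbol\theta$ and terms of two kinds:

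- $f_i(P(\boldsymbol v,\boldsymbol\theta))$, where $P$ is a real polynomial with $P(s\mathbf1,\mathbf0)=s$;
- $e(P(\boldsymbol v,\boldsymbol\theta))$, where $e$ is real analytic at $0$ and $P$ is a real polynomial with $P(\boldsymbol v,\mathbf0)=0$.

System (3) is itself a family. At $(s\mathbf1,R(s);\mathbf0)$ the Jacobian in $\boldsymbol v$ is

$$(g_1+\psi')(\boldsymbol I-\boldsymbol\Pi)+(g_1+c^2\psi')\boldsymbol\Pi.\tag{4}$$

It is positive definite at $s_0$. Thus a family has an analytic solution $\boldsymbol v(\tau;\boldsymbol\theta)$ near $s_0\mathbf1$, for $\tau$ near $R(s_0)$ and small $\boldsymbol\theta$.

**Proposition 9** *Every cell admits a real $c\ne0$ with the following property. For every $d\ge5$ and every family, each neighborhood of $\mathbf0$ contains a set of real $\boldsymbol\theta$ of positive measure for which $\boldsymbol v(\cdot\,;\boldsymbol\theta)$ is $d$-hard.*

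*Proof:* *Step 1: a singular Jacobian.* Apply Lemma 6 with a negative value $\rho_*=-c^2$. Let $\Delta$ consist of $p,\psi',R',\rho',\gamma$ and a nonzero member of $\{g_2,\psi''\}$. Replace each $f_i$ by $\sigma f_i$ to obtain a system $\tilde{\boldsymbol F}$. In Steps 1–4, the symbols $R,g_1,g_2,\psi,\gamma,\rho$ denote their images under $\sigma$.

Put $\tau_*=R(s_*)$ and let $s(\tau)$ be the local inverse of $R$. Along $s(\tau)$,

$$g_1+c^2\psi'=A(\tau-\tau_*)+O((\tau-\tau_*)^2),\qquad A=(\psi'\rho'/R')(s_*)\ne0.$$

Choose the sign of $c$ so that $\kappa=(g_2+c^3\psi'')(s_*)\ne0$. This is possible because $g_2$ and $\psi''$ do not both vanish at $s_*$.

*Step 2: rescaling.* Restrict to the parameters $\boldsymbol\beta$ and substitute

$$\tau=\tau_*+r\mu,\qquad\boldsymbol v=(s(\tau)+r^2h)\mathbf1+r\boldsymbol t,\qquad\boldsymbol\beta=r^2\boldsymbol\eta,$$

with $\mathbf1^\top\boldsymbol t=0$. Since $\boldsymbol T\mathbf1=\mathbf1$ and $\boldsymbol T\boldsymbol t=c\boldsymbol t$, Taylor expansion shows that $\tilde{\boldsymbol F}/r^2$ is holomorphic at $r=0$. Its value there is

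$$A\mu\boldsymbol t+(g_1+\psi')h\mathbf1+\tfrac12(g_2\boldsymbol I+c^2\psi''\boldsymbol T)\boldsymbol t^2+\gamma\boldsymbol\eta,\tag{5}$$

with coefficients evaluated at $s_*$. Set (5) to zero. The component along $\mathbf1$ determines $h$, because $g_1+\psi'\ne0$. The remaining equations are

$$A\mu\boldsymbol t+\tfrac\kappa2\boldsymbol\Pi\boldsymbol t^2+\gamma\boldsymbol\Pi\boldsymbol\eta=\mathbf0.$$

Rescaling $\boldsymbol t$ gives (2) with $\boldsymbol b=\kappa\gamma\boldsymbol\eta/(2A^2)$. Fix a real $\boldsymbol\eta_0$ for which Lemma 8 applies.

*Step 3: the perturbed solution reaches this scale.* At $\mu=1$ and $(\boldsymbol t,h,\boldsymbol\eta)=\mathbf0$, the Jacobian of (5) in $(\boldsymbol t,h)$ is invertible. Hence $\tilde{\boldsymbol F}/r^2=\mathbf0$ has a nondegenerate holomorphic solution $(\boldsymbol t,h)(r,\boldsymbol\eta)$ for $|r|,\|\boldsymbol\eta\|<\delta$, which vanishes when $\boldsymbol\eta=\mathbf0$. Near $\tau_1=\tau_*+\delta/2$, let $\tilde{\boldsymbol v}(\tau;\boldsymbol\theta)$ be the holomorphic solution of $\tilde{\boldsymbol F}=\mathbf0$ with $\tilde{\boldsymbol v}(\tau;\mathbf0)=s(\tau)\mathbf1$.

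Take $\mu_0$ as in Lemma 8 with $\|\boldsymbol\eta_0\|<\delta\mu_0^2$, and let $\boldsymbol\beta=\varepsilon^2\boldsymbol\eta_0$ with $\varepsilon>0$ small. Then $(\boldsymbol t,h)(r,\varepsilon^2\boldsymbol\eta_0/r^2)$ continues $\tilde{\boldsymbol v}$ along $\tau=\tau_*+r$ from $r=\delta/2$ down to $r=\varepsilon\mu_0$.

*Step 4: the covering.* Now use the substitution with $r=\varepsilon$, $\boldsymbol\eta=\boldsymbol\eta_0$ and $\mu\in\overline\Omega$. By compactness and the implicit function theorem, the solutions in Lemma 8 persist for small $\varepsilon$. They give a holomorphic solution on $Y$, viewed as a covering of $\tau_*+\varepsilon\Omega$, with distinct values on the sheets over each point.

In these coordinates, the endpoint of Step 3 is $(\mu_0\boldsymbol t,\mu_0^2h)$ evaluated at $(\varepsilon\mu_0,\boldsymbol\eta_0/\mu_0^2)$. As $\varepsilon\to0$ it converges to a zero of (5) over $\mu_0$. For small $\varepsilon$ it therefore lies on one of the persisting branches.

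The solution on $Y$ is injective. Indeed, $\boldsymbol v$ determines $\tau$, because $\tilde F_1$ is affine in $\tau$ with coefficient close to $(\sigma p)(s_*)\ne0$. By Lemma 7, $\tilde{\boldsymbol v}$ is $d$-hard.

Fix such an $\varepsilon$, as small as desired. The continuation and the covering involve only compact sets of nondegenerate solutions. They therefore persist for all $\boldsymbol\theta$ in an open set around the chosen parameter.

*Step 5: return to the real system.* Expand $\boldsymbol v(R(s);\boldsymbol\theta)$ in powers of $\boldsymbol\theta$. The coefficients are obtained recursively from the inverse of (4) and the partial derivatives of $\boldsymbol F$ at $(s\mathbf1,R(s);\mathbf0)$. Thus they lie in $L$, and $\sigma$ maps them to the corresponding coefficients of $\tilde{\boldsymbol v}$. The map $\sigma$ also respects $\tau$ and $d/d\tau=(1/R')\,d/ds$.

Consequently, a differential polynomial over $\mathbb Q[\tau]$ vanishes identically in $(\tau,\boldsymbol\theta)$ on $\boldsymbol v$ if and only if it does so on $\tilde{\boldsymbol v}$. A nonzero analytic function of $(\tau,\boldsymbol\theta)$ vanishes identically in $\tau$ only for a null set of real $\boldsymbol\theta$. There are countably many such polynomials, so $\boldsymbol v(\cdot\,;\boldsymbol\theta)$ and $\tilde{\boldsymbol v}(\cdot\,;\boldsymbol\theta)$ are conjugate for almost every small real $\boldsymbol\theta$. Step 4 and Lemma 5 complete the proof. ■

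### D. Proof of Theorem 3

*Proof:* The implication (a)$\Rightarrow$(b) is the familiar active set argument behind [9] and [16]. The optimality conditions are

$$-\alpha_i\in\partial\ell(\boldsymbol z_i^\top\boldsymbol w),\qquad\pi_m\in\partial j(w_m),\qquad\lambda\boldsymbol\pi=\boldsymbol Z^\top\boldsymbol\alpha.$$

The graphs of $\partial\ell$ and $\partial j$ are finite unions of line segments and rays. Each choice of these gives a bounded polyhedron in $(\boldsymbol w,\boldsymbol\alpha,\boldsymbol\pi)$ whose constraints are affine in $\lambda$. By Cramer's rule, its vertices belong to a finite list of rational functions. Each of them is feasible on a finite union of intervals and points. This proves (b), which implies (c) and (d).

It remains to construct $d$-hard segments when (a) fails. Since $d$ is arbitrary, these refute both (c) and (d). In Cases 1 and 2 we put $\tau=\lambda$ and

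$$\psi(s)=z\ell'(zs),\qquad\chi(s)=z_1\ell'(z_1s).$$

Here $s_0\ne0$, the point $u_0=zs_0$ lies in a piece of $\ell$ with $\ell''(u_0)>0$, and $z_1s_0>0$ is small. Thus $\chi(s_0)$ and $s_0$ have opposite signs. Also $(s\chi)'\not\equiv0$, since $u\ell'(u)$ is nonzero for small $u>0$ and tends to zero with $u$.

*Case 1: both $\ell$ and $j$ have curved pieces.* If $\ell$ has a nonquadratic piece, take $u_0$ in it and $s_0$ in a curved piece of $j$. Otherwise take $s_0$ in a nonquadratic piece of $j$.

Use $d$ features. The data are the rows of $z\boldsymbol T$ and, for each $i$, $a$ copies of $(1+\beta_i)z_1\boldsymbol e_i$, where $\boldsymbol e_i$ is a coordinate vector. The optimality condition for $\boldsymbol w=\boldsymbol v$ is (3), with

$$G=a(1+\beta)\chi((1+\beta)v)+\lambda p(v),\qquad p=j'.$$

For large $a$ we have $R(s_0)>0$, and (C1) follows from convexity. We have $\gamma=a(s\chi)'\not\equiv0$. If $\psi''\equiv0$, then $\ell$ is piecewise quadratic and $g_2=Rp''\not\equiv0$. This gives (C2).

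For (C3), write

$$\rho=a\,\frac{p\,(\chi/p)'}{\psi'}-\frac{\psi p'}{\psi'p}.\tag{6}$$

Suppose that for every small $z_1$ this is constant for two values of $a$. Then both fractions are constant. Let $\Psi$ be an antiderivative of $\psi'/p$. Constancy of the first fraction puts $\ell'(z_1s)/p(s)$ in the span of $1$ and $\Psi$. Letting $z_1\to0$ and using $\ell'(0+)\ne0$ puts $1/p$ in that span. Hence $p'/p=C\psi'$, where $C\ne0$ because the piece of $j$ is curved. The second fraction then equals $C\psi$, which is not constant.

So for some small $z_1$, (C3) holds for all $a$ with at most one exception. Proposition 9 gives a $d$-hard stationary point. Its Hessian is positive definite, so it is the unique minimizer.

*Case 2: $j$ is piecewise linear.* Choose $u_0$ with $\ell''(u_0)>0$ and $\ell'''(u_0)\ne0$. Choose $w_0>0$ in a piece of $j$, whose slope we call $p>0$. Use $2d$ weights $w_i,w_i'$ near $w_0$, and put

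$$v_i=w_i+w_i',\qquad\xi_i=w_i'/w_0,\qquad s_0=2w_0.$$

Locally the penalty is $\lambda p\sum_iv_i$ plus a term independent of the weights, so the $\xi_i$ are unpenalized. Every linear form in $(\boldsymbol v,\boldsymbol\xi)$ is the margin of some data point.

On the two pieces adjacent to zero, $u\ell'(u)$ takes all small nonzero values of both signs. We can therefore find $q_1=u_0,q_2,\dots,q_m$ in pieces of $\ell$ with $\sum_lq_l\ell'(q_l)=0$. The function $H(\xi)=\sum_l\ell(q_l\xi)$ then satisfies $H'(1)=0$ and $H''(1)>0$.

Use the points of Case 1 in the variables $\boldsymbol v$. For each $i$, add points contributing

$$MH(\xi_i)+\ell(2u_0\xi_i-zv_i),$$

where $M$ is a large integer. By the implicit function theorem, the minimizing $\xi_i=\xi_M(v_i)$ is analytic and tends to $1$ uniformly in a complex neighborhood of $s_0$ as $M\to\infty$. Eliminating it adds to $G$ the germ

$$\omega(v)=-z\ell'(2u_0\xi_M(v)-zv).$$

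Partial minimization preserves convexity, so $\omega'\ge0$. As $M\to\infty$, the ratio $\omega'/\psi'$ tends to $\ell''(2u_0-zs)/\ell''(zs)$, which is nonconstant since $\ell'''(u_0)\ne0$. Fix a large $M$ for which $\omega'/\psi'$ is nonconstant.

Then $\rho=(a\chi'+\omega')/\psi'$ is constant for at most one $a$. For large $a$ we obtain $R(s_0)>0$ and (C1)–(C3). Proposition 9 applies. The full Hessian is positive definite, since its $\boldsymbol\xi$-block and the Schur complement (4) are.

*Case 3: $\ell$ is piecewise linear.* Since $\ell\ge0$ and $\ell'(0+)<0$, the loss has a kink at some $u_*>0$. Let $\bar g$ be interior to $\partial\ell(u_*)$. Choose $s_0$ in a piece of $j$ with $j''(s_0)>0$ and $j'''(s_0)\ne0$. In $\mathbb R^{3d}$, consider the affine space

$$\mathcal A=\{(\boldsymbol v,\ 2s_0\mathbf1-\boldsymbol v,\ \boldsymbol T\boldsymbol v):\boldsymbol v\in\mathbb R^d\}.$$

It misses the origin, so it is defined by $2d$ independent equations $\boldsymbol z_i^\top\boldsymbol w=u_*$. Take these $\boldsymbol z_i$ as data, and temporarily add to (1) the term $\boldsymbol q^\top\boldsymbol w$, where

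$$\boldsymbol q=-j'(s_0)\mathbf1-\bar g\sum_i\boldsymbol z_i+(\boldsymbol\beta,\mathbf0,\mathbf0).$$

At $\lambda=1$ and $\boldsymbol\beta=\mathbf0$, the point $s_0\mathbf1$ is optimal, with all loss subgradients equal to $\bar g$. For nearby parameters, the Lagrange multipliers of the problem restricted to $\mathcal A$ remain inside $\partial\ell(u_*)$. Hence the minimizer stays on $\mathcal A$, and it is unique because $j''(s_0)>0$. With $\tau=1/\lambda$ it satisfies (3), where

$$\psi=j',\qquad G=j'(v)-j'(2s_0-v)+\tau(\beta-j'(s_0)).$$

We count $j'(2s_0-\cdot)$ among the germs $\boldsymbol f$. Here $p=-j'(s_0)\ne0$, $\gamma=R$, $R(s_0)=1$, and $\rho=1+j''(2s_0-s)/j''(s)$. Since $j'''(s_0)\ne0$, (C1)–(C3) hold. Fix a small $\boldsymbol\beta$ supplied by Proposition 9.

Finally, we replace the linear term by data. Write $\boldsymbol q=\boldsymbol q_1+\boldsymbol q_2$ with neither summand orthogonal to the minimizer at $\lambda=1$. On each side of zero, $\ell$ is locally affine with negative slope $\ell'(0\pm)$. For large $M$, take $M$ copies of $\boldsymbol q_i/(M\ell'(0\pm))$, using the side on which their margin lies. Near the minimizer they contribute $\boldsymbol q_i^\top\boldsymbol w$ plus a constant. By convexity, the path near $\lambda=1$ is unchanged. ■

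## IV. Smooth Loss Functions on Generic Data

### A. Proof of Theorem 4

*Proof:* On a subinterval of a segment, the $d$ active weights have fixed signs. Delete the other columns of $\boldsymbol Z$ and absorb the signs into the remaining ones. The active weights then minimize

$$\sum_i\ell(\boldsymbol z_i^\top\boldsymbol w)+\lambda\Big(\nu_1\mathbf1^\top\boldsymbol w+\frac{\nu_2}2\|\boldsymbol w\|^2\Big),\qquad\boldsymbol w\in\mathbb R^d.\tag{7}$$

There are finitely many choices of columns and signs, so it suffices to treat (7). Let $\mathcal Z$ be the open set of $(\lambda,\boldsymbol Z)$, with $\lambda>0$, for which (7) has a minimizer with positive definite Hessian. The minimizer is analytic on $\mathcal Z$.

We first show that $\mathcal Z$ is connected. If $\nu_2>0$, it is $(0,\infty)\times\mathbb R^{n\times d}$. If $\nu_2=0$, membership is equivalent to

$$\operatorname{rank}\boldsymbol Z=d,\qquad\boldsymbol Z^\top\boldsymbol\alpha=\lambda\nu_1\mathbf1\quad\text{for some }\boldsymbol\alpha\in(-\ell'(\mathbb R))^n\setminus\{\mathbf0\}.$$

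Necessity is the optimality condition. Sufficiency holds because each function $\ell(u)+\alpha_iu$ is coercive. Without the rank condition, the triples $(\lambda,\boldsymbol\alpha,\boldsymbol Z)$ form an affine bundle over a connected base. In each fiber, $\boldsymbol Z$ loses rank exactly when the unconstrained linear map $\boldsymbol Z:\mathbf1^\perp\to\boldsymbol\alpha^\perp$ does. This happens in codimension $n-d+1\ge2$, so connectedness is preserved.

A differential polynomial over $\mathbb Q[\lambda]$, evaluated on the minimizer, is therefore either identically zero on $\mathcal Z$ or zero only on a null set. By Fubini's theorem, outside one null set of $\boldsymbol Z$ all germs of the minimizer are conjugate to each other. By Lemma 5, it is enough to find $d$-hard germs for a set of $\boldsymbol Z$ of positive measure.

Use the data of Case 1 with $s_0>0$, $0<z_1<z$ and $\ell'(u_0)<0$. Then $R(s_0)>0$, (C1) and (C2) hold for every $a\ge1$. If $\nu_2>0$, the argument after (6) gives (C3) with $a=1$ or $a=2$. If $\nu_2=0$, take $a=1$. Constancy of $\rho$ would then give $\ell''(z_1s)=\ell''(zs)$ on $\mathbb R$, and iteration would give $\ell''\equiv\ell''(0)$, which is excluded.

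This uses at most $3d$ points. Add zero rows to reach $n$ points, and let $\boldsymbol\theta$ perturb every entry of $\boldsymbol Z$. The optimality conditions form a family, with the zero rows giving terms of the second kind. Proposition 9 supplies the required set. ■

### B. The Lambert Function

For one data point, the exponential loss with ridge penalty is solved by the Lambert function $W$, the inverse of $ue^u$. This is not among the operations of Definition 2. A separate argument shows that it does not help with two or more generic points. It uses the predimension method from the model theory of exponentiation (see [11]).

**Proposition 10** *Let $\ell$ be the logistic or exponential loss, let $j(w)=w^2/2$, and let $n\ge2$. For almost every $\boldsymbol Z$, the path cannot be built from $\lambda$ and constants by algebraic operations of any degree, $\exp$, $\log$ and $W$.*

*Proof:* For a finite-dimensional $\mathbb Q$-space $V$ of germs modulo constants, put

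$$\delta(V)=\operatorname{trdeg}_{\mathbb C(\lambda)}\mathbb C(\lambda,V,e^V)-\dim V.$$

This function is submodular, and Ax's theorem [1] gives $\delta\ge0$.

Let $\boldsymbol Q=\boldsymbol Z\boldsymbol Z^\top$, $\boldsymbol u=\boldsymbol Z\boldsymbol w$ and $\boldsymbol\alpha=-\ell'(\boldsymbol u)$. Then $\boldsymbol u=\boldsymbol Q\boldsymbol\alpha/\lambda$, and $e^{u_i}$ is a Möbius function of $\alpha_i$. For almost every $\boldsymbol Z$ and all $\boldsymbol q\in\mathbb Z^n\setminus\{\mathbf0\}$, the number $\boldsymbol q^\top\boldsymbol Q\mathbf1$ and all entries of $\boldsymbol Q\boldsymbol q$ are nonzero. Since $\lambda\boldsymbol u\to-\ell'(0)\boldsymbol Q\mathbf1$ as $\lambda\to\infty$, the span $B$ of the $u_i$ has dimension $n$. Hence $\delta(B)=0$, and the $\alpha_i$ are algebraically independent over $\mathbb C(\lambda)$.

Each use of $\exp$, $\log$ or $W$ adjoins a pair $(a,e^a)$ of relative transcendence degree at most one. A formula for $\boldsymbol w$, followed by exponentiating the $u_i$, would thus give a chain $0=V_0\subset\dots\subset V_m$ with $B\subset V_m$, $\dim V_i=i$ and $\delta(V_i)=0$. Submodularity gives $\delta(B\cap V_i)=0$.

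One of these intersections is a line, spanned by some $\boldsymbol q^\top\boldsymbol u$. So $\boldsymbol q^\top\boldsymbol u$ and its exponential are algebraically dependent over $\mathbb C(\lambda)$, and their gradients in $\boldsymbol\alpha$ are parallel. Thus $\boldsymbol Q\boldsymbol q$ is parallel to $(q_i/\alpha_i)_i$ for the exponential loss, or to $(q_i/(\alpha_i(1-\alpha_i)))_i$ for the logistic loss. Both are impossible for $n\ge2$ independent variables $\alpha_i$. ■

## V. Conclusion

Under Assumption 1, the piecewise quadratic machines are exactly those whose paths always have closed forms of bounded order. Rational functions, as used in [9], already suffice for all of them.

The results concern exact formulas and do not limit numerical path following. They also leave room for formulas on special designs. Two questions remain open here: the classification for penalties that are not coordinatewise separable, and the power of nonlinear inverse functions beyond the case of Proposition 10.

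## Appendix

We use the Wronskian criterion [12]: elements of a differential field are linearly independent over its constants exactly when their Wronskian is nonzero. In particular, a differential field and the constants of any extension are linearly disjoint over the original constants.

### A. Proof of Lemma 5

*Proof:* Conjugacy gives a differential isomorphism $\mathbb Q(\lambda)\langle\boldsymbol w\rangle\to\mathbb Q(\lambda)\langle\tilde{\boldsymbol w}\rangle$. On the constants it is an isomorphism between countable subfields of $\mathbb C$, which extends to an automorphism of $\mathbb C$. By linear disjointness, the two maps combine into a differential isomorphism

$$\mathbb C(\lambda)\langle\boldsymbol w\rangle\to\mathbb C(\lambda)\langle\tilde{\boldsymbol w}\rangle$$

that fixes $\lambda$ and maps $\mathbb C$ onto itself. It transports any tower in Definition 2. Applied to coefficients, it also transports the equations and the parametrization of a rational curve. ■

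### B. Proof of Lemma 6

*Proof:* Let $\boldsymbol y$ be a differential transcendence basis of $L$ over $\mathbb C(s)$, possibly empty, and put $F=\mathbb C(s)\langle\boldsymbol y\rangle$. Each $f_i$ is differentially algebraic over $F$. Hence $L=F(\boldsymbol\eta)$ for a finite vector $\boldsymbol\eta$, which we take to contain $\boldsymbol f$ and $\rho$.

Put $F_q=\mathbb C(s,\boldsymbol y,\dots,\boldsymbol y^{(q)})$. For large $q$, the field $F_q(\boldsymbol\eta)$ contains $\boldsymbol\eta'$ and $\Delta$, and $\boldsymbol\eta$ has the same transcendence degree over $F_q$ as over $F$. The higher derivatives of $\boldsymbol y$ are then algebraically independent over $F_q(\boldsymbol\eta)$.

Localize $\mathbb C[s,\boldsymbol y,\dots,\boldsymbol y^{(q)},\boldsymbol\eta]$ at one element to obtain the coordinate ring $\mathcal O$ of a smooth irreducible affine variety $V$. We arrange that $\mathcal O$ contains $\boldsymbol\eta'$ and that $\rho'$ and the members of $\Delta$ are units. Then

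$$\mathcal B=\mathcal O[\boldsymbol y^{(q+1)},\boldsymbol y^{(q+2)},\dots]$$

is a polynomial ring over $\mathcal O$, is closed under differentiation, and has fraction field $L$. On $\mathcal O$, the derivation has the form $D_0+\sum_iy_i^{(q+1)}D_i$ for regular vector fields $D_0,D_i$ on $V$.

Given $P\in V$ and holomorphic functions $h_i(s)$, integrate $D_0+\sum_ih_iD_i$ from $P$, using $s$ as time. Evaluation along this curve, together with $y_i^{(q+1+m)}\mapsto h_i^{(m)}$, is a differential homomorphism $\sigma$ from $\mathcal B$ to holomorphic functions.

Since $\rho$ is nonconstant, $\rho(V)$ omits only finitely many values. Choose $P_0$ with $\rho(P_0)=\rho_*$. For $P=P_0$ and $h_i=0$, the function $\sigma\rho-\rho_*$ has a simple zero. Now draw $P$ uniformly from a small coordinate ball around $P_0$. Draw all derivatives $h_i^{(m)}(s(P))$ independently and uniformly from a small disc around zero. The $h_i$ are then entire and locally small. By Rouché's theorem, $\sigma\rho-\rho_*$ still has a zero $s_*$.

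A fixed nonzero element of $\mathcal B$ has nonzero image almost surely, since its value at $s(P)$ is a nonzero regular function of finitely many of the random choices. Apply this to the Wronskians of the initial parts of a countable $\mathbb C$-basis of $\mathcal B$. It follows that $\sigma$ is almost surely injective, and so extends to $L$. The members of $\Delta$ are units, so their images do not vanish at $s_*$. ■

### C. Proof of Lemma 7

We use three standard facts in characteristic zero, over algebraically closed constants.

1. The Picard–Vessiot extension of a linear equation of order at most $k$ has an algebraic Galois group $\Gamma\subset GL_k$. The elements algebraic over the base form a Galois extension with group $\Gamma/\Gamma^\circ$ [19, Ch. 1].
2. Some finite subgroup of $\Gamma$ maps onto $\Gamma/\Gamma^\circ$ [3, Lemma 5.11].
3. A finite subgroup of $GL_k$ has an abelian normal subgroup of index at most $60$ if $k=2$, and at most $(k+1)!$ if $k\ge71$ [4].

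*Proof:* Polynomial and differential relations persist under analytic continuation, so we may assume the germ is a branch of $\boldsymbol v$. If it lay on a rational curve, so would all of $\boldsymbol v(Y)$. Lifting to the normalization would embed $Y$ in the Riemann sphere, which is impossible for positive genus.

Let $K$ be the field of meromorphic functions on $\Omega$, and let $E$ be generated over $K$ by the coordinates of all branches. The monodromy group acts faithfully on $E$ with fixed field $K$. Thus $\operatorname{Gal}(E/K)=S_N$.

Suppose one branch has a closed form of order $k$. Embed $E$ and the tower in a differentially closed field, compatibly on the field generated by that branch. Let $C$ be its constants, and put $K_0'=KC$. By linear disjointness, $\operatorname{Gal}(EK_0'/K_0')=S_N$. Successively adjoining all solutions of the equations in the tower gives Picard–Vessiot extensions $K_0'\subset\dots\subset K_m'$, the last of which contains the branch.

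Put $H_i=\operatorname{Gal}(EK_i'/K_i')$. By fact 1, $EK_i'\cap K_{i+1}'$ is Galois over $K_i'$. Hence $H_{i+1}$ is normal in $H_i$, and $H_i/H_{i+1}$ is a quotient of the component group of that step. The only subnormal subgroups of $S_N$ are $S_N$, $A_N$ and $1$. Since $H_m$ fixes a branch, some quotient $H_i/H_{i+1}$ is $S_N$ or $A_N$.

By fact 2, this group is a quotient of a finite subgroup of $GL_k$. It has no nontrivial abelian normal subgroup, so its order is bounded by the index in fact 3. For $k=2$ this gives $N!/2\le60$, contradicting $N\ge16$. In general it gives $N\le\max(k,71)+1$. For $d\ge8$ we have $N\ge93$ and $N>2^{d-2}$, so $k\ge N-1\ge2^{d-2}$. ■

### D. Proof of Lemma 8

*Proof:* Put $r_i=t_i+\mu/2$. With an additional unknown $\zeta$, (2) becomes

$$r_i^2=\zeta-b_i\quad(i=1,\dots,d),\qquad\mu=\frac2d\sum_ir_i.$$

For distinct $b_i$, the first $d$ equations define a smooth curve. It is irreducible because the functions $\zeta-b_i$ are independent modulo squares. Its smooth completion $X$ has degree $2^d$ over the $\zeta$-line, with ramification index two above $b_1,\dots,b_d,\infty$. By the Riemann–Hurwitz formula, its genus is $1+(d-3)2^{d-2}>0$.

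The points at infinity correspond to sign vectors $\boldsymbol\epsilon\in\{\pm1\}^d$ modulo a common sign. In the local parameter $u=\zeta^{-1/2}$,

$$\sum_ir_i=u^{-1}\sum_i\epsilon_i-\frac u2\sum_i\epsilon_ib_i+O(u^3).$$

For generic $\boldsymbol b$, the function $\mu$ has a simple pole there if $\sum_i\epsilon_i\ne0$, and a simple zero otherwise. Counting poles gives $\deg\mu=N$.

Where some $r_i=0$, that coordinate is a local parameter and $\mu$ is unramified. Elsewhere, the critical points satisfy $\sum_ir_i^{-1}=0$, and the degenerate ones also satisfy $\sum_ir_i^{-3}=0$. These two equations define a set of dimension at most $d-1$ in $(\boldsymbol r,\zeta)$. Since $b_i=\zeta-r_i^2$, a generic $\boldsymbol b$ has only nondegenerate critical points.

Such points move analytically with $\boldsymbol b$, and their critical values satisfy $\partial\mu/\partial b_i=-1/(d\,r_i)$. Distinct critical points have distinct $\boldsymbol r$, so their critical values have distinct gradients. Equality of two critical values therefore confines $\boldsymbol b$ to an algebraic set of dimension at most $d-1$.

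For generic $\boldsymbol b$, the monodromy group of $\mu$ is thus transitive and generated by transpositions, so it is $S_N$. Let $\Omega$ be the sphere with small disjoint closed discs removed around $0$, $\infty$ and the critical values, all avoiding $\mu_0$. Over $\overline\Omega$ the solutions are bounded and unramified. The preimage $Y$ of $\Omega$ is $X$ with finitely many discs removed, so it has the same genus and the same monodromy group. ■
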